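# Dynamically weighted importance sampling in high dimensions: a squared-target limit and an exact Gaussian variance law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo dynamically weighted importance sampling is justified by an identity for expected weights. We ask which distribution a typical run represents when the dimension $d$ is large. We consider smooth strongly log-concave targets $\pi$, random walk proposals with variance proportional to $1/d$, unbiased ratio estimates with bounded relative variance, and runs of length proportional to $d$. Suppose the population size $n$ satisfies $n/d\to\infty$ and $\log n=o(d)$. Then, after a long burn-in, Lipschitz statistics of every individual agree to leading order with their means under the density proportional to $\pi^2$. This holds even when the run starts from exact draws from $\pi$. For the standard Gaussian target, with the same start and $n=e^{ad+o(d)}$, the estimated variance per coordinate settles at $1-e^{-b}/2$, where $\sinh b-b=2a$. For this target, therefore, no exponential population size removes the bias.

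## 1. Introduction

Bayesian analysis of Markov random fields leads to targets of the form

$$\pi(\theta)\propto \frac{p(x,\theta)\,\pi_0(\theta)}{Z(\theta)},\qquad \theta\in\mathbb R^d, \tag{1}$$

where $\pi_0$ is the prior and $Z(\theta)$ cannot be computed. Liang and Cheon [1] proposed the Monte Carlo dynamically weighted importance sampler (MCDWIS) for such targets, building on dynamic weighting [2, 3] and its population version [4]. The sampler moves a population of weighted points, absorbs estimated Metropolis ratios into the weights, and then prunes light points and splits heavy ones. It estimates $\pi(f)$ by

$$\hat f=\frac{\sum_{t=N_0}^{N}\sum_i w_{t,i}f(\theta_{t,i})}{\sum_{t=N_0}^{N}\sum_i w_{t,i}}. \tag{2}$$

The justification is that each step preserves correct weighting, which is a property of expected weights. Those expectations may be carried by runs that are almost never observed. It is therefore natural to ask which distribution an observed run represents. Two lines of earlier work bear on this question.

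- **Error bounds for weighted samples.** The analyses in [1, 3, 4] keep the dimension fixed, as do the recent time-uniform bounds for Feynman–Kac particle models in [5]. One of the two MCDWIS moves is the sequential Monte Carlo update [6] with the forward-proposal backward kernel, which is known to be suboptimal [7]. In high dimensions, importance sampling can require exponentially many draws [8], while tempering with invariant Markov moves can be stable [9]. These results do not identify the limit of an unstable sampler.

- **Finite populations under selection.** Population control biases diffusion Monte Carlo [10]. Nemec [11] gave numerical evidence that its cost is at least exponential in the square root of the system size, and noted that a single walker samples the square of the trial function. Similarly, Zanella [12] observed that a local proposal tilted by $\pi$ has an equilibrium close to $\pi^2$. The idea of cutting a population profile off at height $1/n$ comes from the study of travelling waves [13, 14], and was made rigorous for branching random walks with selection in [15]. Related Hamilton–Jacobi limits appear in [16, 17].

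We answer the question in the scaling of [18], with proposal variance of order $1/d$ and a number of iterations of order $d$. Under the assumptions of Section 2.1, Theorem 3.1 shows that a population with $d\ll n=e^{o(d)}$ approaches $\pi^2$. The square itself is familiar from a single guided walker. What is new is that selection among subexponentially many individuals does not correct it at leading order. Theorem 4.1 treats $\pi=N(0,I_d)$, an exact start and $n=e^{ad+o(d)}$. It shows that the variance represented by the population settles at

$$v=1-\tfrac12e^{-b},\qquad \sinh b-b=2a. \tag{3}$$

Thus the restriction $\log n=o(d)$ in the first theorem is sharp. Both theorems cover the switching rule and the population control of [1].

Section 2 describes the sampler and analyzes its weights. Sections 3 and 4 treat subexponential and exponential populations, respectively. Section 5 discusses the scope of the results.

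## 2. The sampler and its weight behavior

### 2.1. The sampler

Fix $\ell>0$, $\kappa\ge2$ and $W_c\ge0$, and put $s^2=\ell^2/d$. Start with $n$ independent draws from a density $\nu$, each of weight 1, and set $q_0=1$. Iteration $t$ has three steps.

1. **Move type.** Set $\beta_t=1$ if $q_t\le W_c$, and $\beta_t=0$ otherwise.
2. **Dynamic weighting.** Independently for each individual $(\theta,w)$, draw $\theta^*=\theta+s\xi$ with $\xi\sim N(0,I_d)$, and draw an estimate $r=\zeta\,\pi(\theta^*)/\pi(\theta)$. With probability $wr/(wr+\beta_t)$, accept and move to $(\theta^*,wr+\beta_t)$. Otherwise move to $(\theta,w(1+wr))$.
3. **Population control.** Let $S'_{t+1}$ be the resulting total weight, and put $q_{t+1}=S'_{t+1}/n$. An individual of weight $w<q_{t+1}/\kappa$ survives, independently of the others, with probability $\kappa w/q_{t+1}$, and then receives weight $q_{t+1}/\kappa$. An individual of weight $w>q_{t+1}$ is split into $\lceil w/q_{t+1}\rceil$ equal parts.

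The individuals so produced from $(\theta,w)$ are its *children*. All weights at time $t$ lie in $[q_t/\kappa,q_t]$, and $S_t$ denotes their sum.

In the notation of [1], $n=n_{\rm low}$, $\kappa n=n_{\rm up}$ and $q_t=W_{{\rm up},t}$. With the proportions used there, step 3 is repeated if the population size leaves $[n/2,2\kappa n]$. By Lemma 2.1 below, the probability that this ever happens during our runs tends to zero, so we omit that safeguard.

Write $\pi\propto e^{-U}$ and $\nu\propto e^{-U_0}$. We let $d\to\infty$ under the following assumptions, whose constants do not depend on $d$.

- **(A1)** $U$ and $U_0$ are $C^2$, attain the minimum value 0 at the origin, and have Hessians between $mI$ and $LI$, where $m>0$.
- **(A2)** $|\Delta U(\theta)-\Delta U(\theta')|\le L\sqrt d\,|\theta-\theta'|$.
- **(A3)** $\zeta>0$ is drawn afresh from a law depending on $(\theta,\theta^*)$, with mean 1 and second moment at most $B$.
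- **(A4)** $n/d\to\infty$ and $d^{-1}\log n\to a\in[0,\infty)$.

**Remark 1.** Exact ratios satisfy (A3). For an exponential family with $\nabla^2\log Z\le L'I$, the estimator of [1] based on one exact auxiliary draw has
$$E\zeta^2=Z(2\theta-\theta^*)Z(\theta^*)/Z(\theta)^2\le e^{L'|\theta-\theta^*|^2}.$$
Averaging $\lceil e^{L'|\theta-\theta^*|^2}\rceil$ independent draws gives (A3) with $B=2$. Note that $|\theta-\theta^*|\to\ell$ in probability.

Put $\bar r=\pi(\theta^*)/\pi(\theta)$, $Kf(\theta)=E[\bar r f(\theta^*)]$ and $G=K1$. Let $E_t$ denote expectation given the run up to time $t$. Since step 3 is unbiased,

$$E_t\sum_{\text{children }(\theta',w')\text{ of }(\theta,w)}w'f(\theta')=w\,[Kf(\theta)+\beta_tf(\theta)]. \tag{4}$$

The two terms come from acceptance and rejection, respectively. Since $\pi K=\pi$, the choice $\nu=\pi$, $W_c=0$ gives $E\sum_iw_{t,i}f(\theta_{t,i})=n\pi(f)$ for every $t$. Our results include this exactly weighted case.

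Convexity and Jensen's inequality give

$$\bar r\le e^{-s\xi\cdot\nabla U(\theta)},\qquad G\ge g:=e^{-L\ell^2/2}. \tag{5}$$

### 2.2. Regular runs

Fix $T>0$ and put $N=\lfloor Td\rfloor$. We write *w.h.p.* for "with probability tending to one". Terms $o(1)$ and $o(d)$ are bounded by deterministic sequences, uniformly over the times and individuals concerned. Constants $c,C>0$ may depend on $T$ unless we say otherwise.

We use Ville's maximal inequality repeatedly. In particular, among polynomially many nonnegative supermartingales, w.h.p. none ever exceeds $e^{\sqrt d}$ times its starting value.

Let $\delta=(d/n)^{1/4}$. Given $0<R_0<R_1$, let $\tau$ be the first time $t$ at which one of the following fails.

- **(R1)** Every individual lies in the shell $R_0\le|\theta|/\sqrt d\le R_1$.
- **(R2)** If $t\ge1$, both $S'_t/E_{t-1}S'_t$ and $S_t/S'_t$ lie in $[1-\delta,1+\delta]$.

For large $d$, as long as (R2) holds, we have

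$$nq_t/2\le S_t\le2nq_t,\qquad w_{t,i}\ge S_t/(2\kappa n), \tag{6}$$

$$q_{t+1}\ge(1-\delta)^2(\beta_t+g)\,q_t\ge gq_t/2. \tag{7}$$

By (6), the population size lies in $[n/2,2\kappa n]$. By (7) and induction, $q_t\ge\min(1,gW_c/2)$. Hence all weights lie between two positive constants whenever $\beta_t=1$.

Suppose step 2 sends $(\theta,w)$ to $(\theta',Aw)$, and let $\chi\ge0$ be a bounded nondecreasing function of $U$. Direct calculation gives

$$E_t[A^2\chi(\theta')]=E[r^2\chi(\theta^*)]+\beta_tw^{-1}K\chi(\theta)+\beta_t(1+wG(\theta))\chi(\theta).$$

The variables $\bar r$ and $\chi(\theta^*)$ are oppositely monotone in $U(\theta^*)$. Chebyshev's association inequality, under the law tilted by $\bar r$, gives $E[\bar r^2\chi(\theta^*)]\le K\chi(\theta)E[\bar r^2]/G(\theta)$. With (A3) and (5), this yields

$$E_t[A^2\chi(\theta')]\le C\,E_t[A\chi(\theta')]\qquad(t<\tau). \tag{8}$$

**Lemma 2.1** *One can choose $R_0<1/2$ and $R_1$ so that $\tau>N$ w.h.p. Moreover, one can take $R_1^2\le C_0(1+T)$, where $C_0$ does not depend on $T$.*

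**Proof:** For $t<\tau$, (8) with $\chi=1$ bounds the conditional relative variance of $S'_{t+1}$ by $C/n$. Given step 2, the relative variance of $S_{t+1}$ is at most $1/n$. So for any fixed shell, the probability that $\tau\le N$ and (R2) fails at $\tau$ is at most $CN/(n\delta^2)\to0$.

In the rest of this proof, constants depend neither on $T$ nor on the shell. Comparison with Gaussian integrals gives
$$\nu(|\theta|\le c\sqrt d)\le(eLc^2)^{d/2},\qquad \nu(e^{m|\theta|^2/4})\le(2L/m)^{d/2}.$$
Since $n=e^{O(d)}$, w.h.p. all initial points satisfy $c\le|\theta|/\sqrt d\le C$.

Put $h(\theta)=e^{U(\theta)}[1+(|\theta|/\sqrt d)^{2-d}]$. The bracket is superharmonic, so $Kh\le h$. By (4), $2^{-t}\sum_iw_{t,i}h(\theta_{t,i})$ is a supermartingale, and w.h.p. it stays below $e^{Cd}$. While (R2) holds and $t\le N$, every weight is at least $(g/2)^N/\kappa$. Hence $h(\theta_{t,i})\le e^{C(1+T)d}$, which confines all individuals to a shell of the stated form. $\square$

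We fix this shell from now on, and stop supermartingales at $\tau$ where necessary.

### 2.3. Growth of subpopulations

Identity (4) bounds the growth of a subpopulation from above. We also need a lower bound that remains valid when the subpopulation is very small.

**Definition 2.1** A *clan* is an adapted sequence $(\mathcal C_t)_{t\ge k}$ of sets of individuals, with $k$ deterministic, such that each member of $\mathcal C_{t+1}$ is a child of a member of $\mathcal C_t$.

**Lemma 2.2** *Fix $M$. For any clan, with probability at least $1-e^{-c\sqrt d}$, there are at most $\sqrt d$ times $t<\tau$ with $1\le|\mathcal C_t|\le M$. The constant $c$ does not depend on the clan.*

**Proof:** Let $F_t$ be the weight of the clan. Suppose $t<\tau$ and $0<F_t\le Mq_t$, so that there are at most $\kappa M$ members.

In the shell, $s|\nabla U|\ge\ell mR_0$. Also, $\zeta\le2$ with conditional probability at least $1/2$. By (5), $P(r\le\epsilon)$ is therefore bounded below for each fixed $\epsilon>0$. If $\beta_t=0$, then $A=r$. If $\beta_t=1$ and $r\le\epsilon$, the move is rejected with probability at least $1/(1+W_c\epsilon)$, and then $A\le1+W_c\epsilon$. Thus, with probability bounded below, every member has $A\le\beta_t+g/2$.

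Markov's inequality for step 3 now shows that $F_{t+1}\le(\beta_t+3g/4)F_t$ with probability bounded below. On this event, by (7), either $\tau=t+1$ or
$$F_{t+1}/q_{t+1}\le(1-g/9)F_t/q_t.$$

A nonempty clan has $F_t/q_t\ge1/\kappa$. So there are constants $J$ and $p>0$ such that, from each time counted in the lemma, the clan dies or $\tau$ occurs within $J$ steps with probability at least $p$. The count exceeds $jJ$ with probability at most $(1-p)^j$. $\square$

**Definition 2.2** A *marked weight* is an adapted process $Y_t=\sum_iw_{t,i}\chi_{t,i}$, defined from a deterministic time onward, with marks $\chi_{t,i}\in[0,1]$. We require that the children of each individual at time $t$ be marked by a nondecreasing function of their value of $U$. This function is determined at time $t$ and may depend on the parent. We write $\mu_t=E_tY_{t+1}$.

**Lemma 2.3** *Fix a marked weight, a constant $c>0$ and polynomially many clans. W.h.p.,*

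$$\prod_{j=k}^{t-1}\frac{Y_{j+1}}{\mu_j}\ge e^{-o(d)} \tag{9}$$

*for all $k\le t\le N$ that satisfy one of the following conditions.*

*(a) One of the clans is nonempty throughout $[k,t]$, all its members there have mark 1, and $\mu_j\ge cY_j$ for $k\le j<t$.*

*(b) $\mu_j\ge d^2q_j$ for $k\le j<t$.*

**Proof:** Let $j<\tau$, and let $Y'$ be the marked weight after step 2. By (8) and independence, both $\operatorname{Var}_jY'$ and $\operatorname{Cov}_j(S'_{j+1},Y')$ are at most $Cq_j\mu_j$. Step 3 adds a variance of at most $E_j[S'_{j+1}Y']/n\le Cq_j\mu_j$. Hence

$$\operatorname{Var}_j(Y_{j+1}/\mu_j)\le C/M_j,\qquad M_j:=\mu_j/q_j. \tag{10}$$

By Chebyshev's inequality and a union bound, w.h.p. $Y_{j+1}\ge(1-d^{-1/4})\mu_j$ at every $j<N$ with $M_j\ge d^2$. This settles (b).

In case (a), $Y_{j+1}\ge q_{j+1}/\kappa\ge c'q_j$, where $c'=g/(2\kappa)$. Define
$$\lambda_j=\log_+(\mu_j/Y_{j+1})\quad\text{if } j<\tau \text{ and } Y_{j+1}\ge c'q_j,$$
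and $\lambda_j=0$ otherwise. Then $\lambda_j\le\log_+(M_j/c')$. Splitting according to whether $Y_{j+1}\ge\mu_j/2$, we obtain from (10), for $M_j\ge1$,

$$E_j\lambda_j\le CM_j^{-1/2}+CM_j^{-1}\log(M_j/c')\le CM_j^{-1/2}.$$

Fix $M\ge1$. The sum of $\lambda_j$ over all $j<N$ with $M_j\ge M$ has mean at most $CNM^{-1/2}$. In an interval of type (a), $M_j<M$ forces the clan to have at most $\kappa M/c$ members. By Lemma 2.2, w.h.p. such times contribute at most $\sqrt d\log(M/c')$ in every interval of this type. Apply Markov's inequality, let $d\to\infty$, and then let $M\to\infty$. $\square$

## 3. Subexponential populations and the squared target

Throughout this section $a=0$. Let $\pi_2=\pi^2/\int\pi^2$.

**Theorem 3.1** *Assume (A1)–(A4) with $a=0$. Let $T,\epsilon>0$, and let $f=f_d$ be any sequence of 1-Lipschitz functions on $\mathbb R^d$. W.h.p., for all $t\le Td$ and every individual $i$,*

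$$\frac{|f(\theta_{t,i})-\pi_2(f)|}{\sqrt d}\le\frac2{\sqrt m}\exp\Big(-\frac{m\ell^2g\,t}{4d}\Big)+\epsilon. \tag{11}$$

To prove this, write $K=GQ$, where $Q$ is the Markov kernel

$$Q(\theta,d\theta')\propto\exp\{-U(\theta')-|\theta'-\theta|^2/(2s^2)\}\,d\theta'.$$

The kernel $Q$ drives points toward $\pi_2$. In expectation, the factor $G$ restores $\pi$ by favoring some lines of descent over others. We show that the population is too small for this to happen.

### 3.1. Weights along lines of descent

**Lemma 3.1** *For $\theta,\theta'$ in the shell, $|\log G(\theta)-\log G(\theta')|\le C|\theta-\theta'|/\sqrt d+o(1)$.*

**Proof:** Put $D=U(\theta+s\xi)-U(\theta)-s\xi\cdot\nabla U(\theta)\ge0$. Since $|\nabla_\xi D|\le Ls^2|\xi|$, the Gaussian Poincaré inequality gives $\operatorname{Var}D\le L^2s^4d=O(1/d)$. By (A2),

$$ED=\tfrac12\int_0^{s^2}E\,\Delta U(\theta+\sqrt z\,\xi)\,dz=\tfrac12s^2\Delta U(\theta)+O(d^{-1/2}).$$

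Now $G=E[e^{-s\xi\cdot\nabla U}e^{-D}]$ and $|e^{-D}-e^{-ED}|\le|D-ED|$. By the Cauchy–Schwarz inequality, uniformly in the shell,
$$\log G=\tfrac12s^2(|\nabla U|^2-\Delta U)+o(1).$$
By (A1) and (A2), the main term is $C/\sqrt d$-Lipschitz on the ball of radius $R_1\sqrt d$. $\square$

For an individual at time $t$ whose ancestors were at $\theta_0,\dots,\theta_{t-1}$, put $\Pi=\prod_{j<t}(\beta_j+G(\theta_j))$.

**Lemma 3.2** *W.h.p., every individual at every time $t\le N$ satisfies $w\ge e^{-o(d)}\Pi$.*

**Proof:** Fix $\epsilon>0$, and divide time into blocks of length $\lceil\eta d\rceil$, with $\eta>0$ to be chosen. For $\theta,z$ in the shell, (5) gives

$$Ke^{|\cdot-z|^2}(\theta)\le e^{|\theta-z|^2}E\,e^{s\xi\cdot(2\theta-2z-\nabla U(\theta))+s^2|\xi|^2}\le Ce^{|\theta-z|^2}.$$

Consider a block starting at time $k$, and let $z_i$ be the position of the time-$k$ ancestor of individual $i$. For a suitable $C$, the process
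$$e^{-C(t-k)}\sum_iw_{t,i}e^{|\theta_{t,i}-z_i|^2}$$
is a supermartingale starting from $S_k$. By (6) and (7), $w_{t,i}\ge(g/2)^{t-k}S_k/(2\kappa n)$. Since $\log n=o(d)$, w.h.p. $|\theta_{t,i}-z_i|^2\le C\eta d+o(d)$ throughout the block, with $C$ independent of $\eta$. By Lemma 3.1, we can choose $\eta$ so that, along every line of descent, $\log G$ stays within $\epsilon$ of its value at the start of the block.

For $l\in\epsilon\mathbb Z$, consider the clan of all descendants of the time-$k$ individuals with $\log G\in[l,l+\epsilon)$. Let $Y$ be its total weight. This is a marked weight, and only boundedly many pairs $(k,l)$ are relevant. Within the block, $\mu_j\ge(\beta_j+e^{l-\epsilon})Y_j$.

Take any individual at a time $t$ in the block, and the clan containing it. Then $Y_k\ge S_k/(2\kappa n)$, so Lemma 2.3(a) gives

$$S_t\ge Y_t\ge e^{-o(d)}S_k\prod_{j=k}^{t-1}(\beta_j+e^{l-\epsilon})\ge e^{-3\epsilon(t-k)-o(d)}S_k\prod_{j=k}^{t-1}(\beta_j+G(\theta_j)).$$

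Multiplying over blocks along a line of descent, we get $S_t\ge e^{-3\epsilon Td-o(d)}\Pi$. Since $\epsilon$ is arbitrary, (6) completes the proof. $\square$

The *path* of an individual is the sequence $(x_0,\dots,x_j)$ formed by the initial position of its line and the proposals accepted along that line. Let $(X_j)$ be the Markov chain with kernel $Q$ and $X_0\sim\nu$.

**Lemma 3.3** *Let $\mathcal B$ be a measurable set of finite sequences. Suppose $(X_j)$ has an initial segment in $\mathcal B$ with probability at most $e^{-cd}$. Then w.h.p., for all $t\le N$, every individual at time $t$ has a path outside $\mathcal B$ with $j\ge gt/4-o(d)$ moves.*

**Proof:** Let $H(x_0,\dots,x_j)$ be the probability that this sequence, continued by $Q$, has an initial segment in $\mathcal B$. A step of $Q$ preserves the mean of $H$. By (4), $\sum_iw_iH_i/\Pi_i$ is a martingale with mean at most $ne^{-cd}$, so w.h.p. it stays below $e^{-cd/2}$. By Lemma 3.2, an individual with path in $\mathcal B$ would contribute at least $e^{-o(d)}$ to it. This proves the first claim.

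Next, $(\beta_t+G/2)/(\beta_t+G)\le1-g/4$. Hence $(1-g/4)^{-t}\sum_iw_i2^{-j_i}/\Pi_i$ is a supermartingale starting from $n$. By Lemma 3.2, w.h.p. $2^{-j_i}\le(1-g/4)^te^{o(d)}$ for all individuals, which proves the second claim. $\square$

### 3.2. Identification of the limit

We use the following standard facts [19]. Let $X$ have density proportional to $e^{-V}$ with $\nabla^2V\ge\lambda I$, and let $f$ be 1-Lipschitz. Then $\operatorname{Var}f(X)\le1/\lambda$, and $f(X)$ is sub-Gaussian with variance proxy $1/\lambda$. If the mode is the origin, integration by parts also gives $E|X|^2\le d/\lambda$.

**Proof of Theorem 3.1:** Put $\sigma=1/(1+ms^2)$. The derivative of $Qf$ along a unit vector $e$ is $s^{-2}$ times the covariance of $f(\theta')$ and $e\cdot\theta'$ under $Q(\theta,\cdot)$. Applying the facts with $\lambda=m+s^{-2}$ shows that $Qf$ is $\sigma$-Lipschitz. The Doob decomposition of $f(X_j)$ then shows that it is sub-Gaussian with variance proxy
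$$1/m+\sigma s^2\sum_{i\ge0}\sigma^{2i}\le2/m.$$

The kernel $Q$ is reversible for $\tilde\pi=G\pi_2/\pi_2(G)$. Since $G\pi$ is a Gaussian convolution of $\pi$, Young's inequality gives $\pi_2(G^2)\le1$. Therefore every 1-Lipschitz $f$ satisfies
$$|\tilde\pi(f)-\pi_2(f)|\le g^{-1}(\operatorname{Var}_{\pi_2}f)^{1/2}=O(1).$$
Applying this to both $f$ and $Q^jf$, we obtain

$$|Ef(X_j)-\pi_2(f)|\le|\nu(Q^jf)-\pi_2(Q^jf)|+O(1)\le2\sigma^j\sqrt{d/m}+O(1).$$

Let $\mathcal B$ consist of the sequences $(x_0,\dots,x_j)$ with $j\le N$ and
$$|f(x_j)-\pi_2(f)|>(2\sigma^j/\sqrt m+\epsilon/2)\sqrt d.$$
By the sub-Gaussian bound and a union bound, Lemma 3.3 applies to $\mathcal B$. Its bound on $j$ gives $\sigma^j\le e^{-m\ell^2gt/(4d)}+o(1)$, and (11) follows. $\square$

**Remark 2.** Suppose $\pi(\theta)=\prod_kp(\theta^{(k)})$ satisfies (A1) and $(\log p)''$ is Lipschitz, so that (A2) holds. For a 1-Lipschitz $\phi$, apply the theorem to $d^{-1/2}\sum_k\phi(\theta^{(k)})$. Take $N_0=\lceil T_0d\rceil$ with $T_0<T$. Then w.h.p. the estimate (2) of the coordinate average of $\phi$ lies within $2m^{-1/2}e^{-m\ell^2gT_0/4}+\epsilon$ of $\int\phi p^2/\int p^2$. For a Gaussian $p$, the variance is halved.

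**Remark 3.** When exact ratios are available, replacing $r$ by $r^{1/2}$ runs the sampler on $U/2$. Theorem 3.1 then holds with $\pi$ in place of $\pi_2$, with adjusted constants. So a sampler that is *not* correctly weighted for $\pi$ represents $\pi$ in the sense of (11). The square root is the same as in locally balanced proposals [12].

## 4. Exponential populations for the Gaussian target

Now let $\pi=\nu=N(0,I_d)$. Write $u=|\theta|^2/d$ and $\bar u_t=\max_iu_{t,i}$.

**Theorem 4.1** *Assume (A3) and (A4) with $a>0$. Let $b>0$ and $v$ be given by (3), and put $\rho_*=e^b/2$. For every $\epsilon>0$ there is $T_0$ such that, for every $T>T_0$, w.h.p.*

$$\frac1{S_t}\sum_iw_{t,i}\,|u_{t,i}-v|\le\epsilon\quad\text{and}\quad|\bar u_t-\rho_*|\le\epsilon\qquad\text{for all }T_0d\le t\le Td.$$

*In particular, with $N_0=\lceil T_0d\rceil$, the estimate (2) of $\pi(u)=1$ lies within $\epsilon$ of $v$ w.h.p.*

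The limit does not depend on $\ell$, $\kappa$, $W_c$ or the noise. From (3), $v-\frac12\sim\frac12(12a)^{1/3}$ as $a\to0$, and $1-v\sim1/(8a)$ as $a\to\infty$. Table 1 gives some values.

**Table 1.** The exponent $a=\lim d^{-1}\log n$ that yields variance $v$, computed from (3). The true variance is 1.

| $v$ | 0.60 | 0.75 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $a$ | 0.00093 | 0.028 | 0.40 | 1.32 | 10.5 |

There are $e^{O(d)}$ proposals before time $\min(\tau,N)$. By the chi-square tail bound, w.h.p. all of them have length $O(1)$. We may therefore assume that $u$ changes by $O(d^{-1/2})$ from any parent to its child.

### 4.1. The stationary profiles

For $\rho>1/2$ and $0<u\le\rho$, put $y(u)=\sqrt{1-u/\rho}$ and $v_\rho=1-1/(4\rho)\in(1/2,\rho)$. Define $\psi=\psi_\rho$ by

$$\psi'(u)=\frac12-\frac{1+y(u)}{4u},\qquad\psi(v_\rho)=0. \tag{12}$$

Then $\psi'(v_\rho)=0$ and $\psi''=1/[8\rho^2y(1-y)^2]$, so

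$$\psi(u)\ge(u-v_\rho)^2/(16\rho^2). \tag{13}$$

Using $u=\rho(1-y^2)$, one checks the identities

$$(\psi'-\tfrac12)+2u(\psi'-\tfrac12)^2=-\frac1{8\rho},\qquad \frac y2-\frac{(1+y)^2}{8u}=y\psi'-\frac1{8\rho}. \tag{14}$$

An antiderivative of (12) is $\frac12[u-y-\log(1-y)]$. Hence

$$\alpha(\rho):=\psi_\rho(\rho)=\frac12\Big(\rho-\frac1{4\rho}-\log2\rho\Big).$$

The function $\alpha$ is strictly increasing, $\alpha(\rho_*)=a$, and $v_{\rho_*}=v$.

Informally, $e^{-d\psi_\rho}$ is the weight profile of a population confined to $u\le\rho$. The value $\rho_*$ is the one for which the edge of this profile has height $1/n$. The proof compares the actual population with these profiles, in the spirit of the steepness comparisons of [20].

Fix $\rho$, and put

$$\gamma=e^{-\ell^2/(8\rho)},\qquad\Gamma(k,t)=\prod_{j=k}^{t-1}(\beta_j+\gamma),\qquad\Psi(\mathcal C)=\sum_{i\in\mathcal C}w_ie^{d\psi(u_i)}.$$

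Let $D=|\theta^*|^2-|\theta|^2=2s\theta\cdot\xi+s^2|\xi|^2$, so that $\bar r=e^{-D/2}$.

**Lemma 4.1** *Consider polynomially many clans whose members all have $u\le\rho$. W.h.p., each clan satisfies $\Psi(\mathcal C_t)\le e^{o(d)}\Gamma(k,t)\Psi(\mathcal C_k)$ for $k\le t\le N$, where $k$ is its starting time.*

**Proof:** Extend $\psi$ from $[R_0^2,\rho]$ to $\mathbb R$ by its tangent lines. Its derivative is then bounded and uniformly continuous. Uniformly for $u\in[R_0^2,\rho]$, the law of $D$ approaches $N(\ell^2,4\ell^2u)$, and each exponential moment of $|D|$ stays bounded. By the first identity in (14),

$$E\exp\{-D/2+d[\psi(u+D/d)-\psi(u)]\}=\gamma+o(1).$$

Thus $E_t\Psi(\mathcal C_{t+1})\le(1+o(1))(\beta_t+\gamma)\Psi(\mathcal C_t)$ for $t<\tau$. Apply Ville's inequality. $\square$

### 4.2. The weight above a barrier

Put $\omega_t=\gamma/(\beta_t+\gamma)$, and note that $\omega_t\ge\omega_*:=1/(1+e^{\ell^2/4})$. We use two kinds of barrier. The *constant barrier* is $x_t=\rho$. The *descending barrier* launched at time $t_0$ is

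$$x_t=\rho(1-y_t^2),\qquad y_t=\frac{\ell^2}{2\rho d}\sum_{j=t_0}^{t-1}\omega_j .$$

In both cases $x_{t+1}$ is determined at time $t$, and while $x_{t+1}\ge1/2$,

$$d(x_t-x_{t+1})=\ell^2\omega_t\,y(x_t)+O(1/d). \tag{15}$$

Let $\varphi(z)=-d^{-1/2}\min(z,0)^2$. Associate with the barrier the marked weight $Y_t$ with marks $\chi_t(\theta)=e^{\varphi(|\theta|^2-dx_t)}$. Individuals with $u\ge x_t$ have mark 1. Those with $u<x_t-d^{-1/8}$ have mark at most $e^{-d^{5/4}}$. By (6), their total contribution to $Y_t$ is $o(q_t)$.

**Lemma 4.2** *If $t<\tau$, $x_{t+1}\ge1/2$ and $Y_t\ge q_t/\kappa$, then*

$$\mu_t\,e^{d\psi(x_{t+1})}\ge(1-o(1))(\beta_t+\gamma)\,Y_t\,e^{d\psi(x_t)}.$$

*In particular, $\mu_t\ge cY_t$.*

**Proof:** We may ignore individuals with $u<x_t-d^{-1/8}$. For any other individual put $z=d(u-x_t)$, so that $0\le\varphi'(z)\le2d^{3/8}$. Write $y=y(x_t)$, $p=\psi'(x_t)$ and $\omega=\omega_t$. For all real $h$,
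$$\varphi(z+h)\ge\varphi(z)+\varphi'(z)h-d^{-1/2}h^2.$$
Together with (15), this gives

$$\chi_{t+1}(\theta)\ge\chi_t(\theta)\exp\{\ell^2y\omega\varphi'(z)-o(1)\}. \tag{16}$$

To bound $K\chi_{t+1}$, shift the mean of $\xi$ to $-\ell(1+y)\theta/(2\sqrt u\,|\theta|)$. The shifted law has relative entropy $\ell^2(1+y)^2/(8u)$. Under it, $D$ has mean $-\ell^2y+O(1/d)$ and bounded second moment. Jensen's inequality under the shifted law gives

$$\log\frac{K\chi_{t+1}(\theta)}{\chi_t(\theta)}\ge\ell^2\Big[\frac y2-\frac{(1+y)^2}{8u}-y(1-\omega)\varphi'(z)\Big]-o(1).$$

Since $u\ge x_t-o(1)$, the second identity in (14) yields

$$K\chi_{t+1}(\theta)\ge\gamma\chi_t(\theta)\exp\{\ell^2y[p-(1-\omega)\varphi'(z)]-o(1)\}. \tag{17}$$

Combine (16) and (17) by the arithmetic–geometric mean inequality with weights $1-\omega$ and $\omega$. The terms in $\varphi'(z)$ cancel, leaving

$$(\beta_t+K)\chi_{t+1}(\theta)\ge(\beta_t+\gamma)\chi_t(\theta)\,e^{\ell^2\omega yp-o(1)}.$$

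By (15), $\ell^2\omega yp=d[\psi(x_t)-\psi(x_{t+1})]+o(1)$. Summing over individuals and using (4) proves the lemma. $\square$

### 4.3. Comparison with the profiles

The first comparison limits the weight near the outer edge of the population.

**Lemma 4.3** *Let $v_\rho<x<\rho$ and $T_1=1+2\sqrt{\rho(\rho-x)}/(\ell^2\omega_*)$. W.h.p., at every $t\in[T_1d,N]$ such that $\bar u_j\le\rho$ for all $j\in[t-T_1d,t]$,*

$$\Psi(\{i:u_{t,i}\ge x\})\le S_t\,e^{d\psi(x)+o(d)}.$$

**Proof:** Launch a descending barrier at each multiple of $\lceil\eta d\rceil$, where $\eta>0$ is small. There are boundedly many launches before time $N$.

Given $t$, take the latest launch $t_0\le t$ whose barrier has $x_t\le x$. By the definition of $T_1$, it exists and $t_0\ge t-T_1d$. Since it is the latest, $y_t\le y(x)+O(\eta)$. For small $\eta$, therefore, $x_t\in[v_\rho,x]$ and $\psi(x_t)\le\psi(x)$.

For $k\ge t_0$, let the clan $\mathcal C^k$ start with the time-$k$ individuals satisfying $x_k\le u\le\min(\rho,x_k+d^{-1/3})$. At each later time $j$, it retains the children with $x_j\le u\le\rho$.

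Every individual with $u\ge x$ at time $t$ belongs to some $\mathcal C^k_t$. To see this, take the smallest $k\ge t_0$ such that its line stays at or above the barrier on $[k,t]$. If $k=t_0$, its ancestor has $u=\rho=x_k$. Otherwise its ancestor has just crossed the barrier, and lies within $O(d^{-1/2})$ of it.

Suppose $\mathcal C^k_t$ is nonempty. Its members and their ancestors in the clan all have mark 1. Lemma 4.1 gives
$$\Psi(\mathcal C^k_t)\le e^{o(d)}\Gamma(k,t)Y_ke^{d\psi(x_k)},$$
while Lemmas 4.2 and 2.3(a) give
$$Y_te^{d\psi(x_t)}\ge e^{-o(d)}\Gamma(k,t)Y_ke^{d\psi(x_k)}.$$
Since $Y_t\le S_t$, we get $\Psi(\mathcal C^k_t)\le S_te^{d\psi(x)+o(d)}$. Sum over $k$. $\square$

The second comparison shows that the edge does not retreat below $\rho_*$, and it controls the interior.

**Lemma 4.4** *Let $1/2<\rho<\rho_*$, and let $Y$ be the marked weight of the constant barrier. W.h.p., for all $t\le N$,*

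$$Y_t\ge d^3q_t,\qquad\Psi(\{i:u_{t,i}\le\rho\})\le Y_t\,e^{d\alpha(\rho)+o(d)}. \tag{18}$$

**Proof:** The second inequality implies the first. Indeed, $\psi\ge0$ gives $S_t\le Y_t+\Psi(\{u\le\rho\})$, and we can then use (6) and $\alpha(\rho)<a$.

Consider time 0. Under $\pi$, the density of $u$ is $e^{-dI(u)+o(d)}$ uniformly on compact subsets of $(0,\infty)$, where $I(u)=\frac12(u-1-\log u)$. We have $(\psi-I)'=(1-y)/(4u)\ge0$. By Markov's inequality and (R1), w.h.p.
$$\Psi(\{u\le\rho\})\le ne^{d[\alpha(\rho)-I(\rho)]+o(d)}.$$
Also, $Y_0$ is at least the number of points with $u\ge\rho$. This number is binomial, with mean at least $ne^{-dI(\rho)-o(d)}$. Its mean tends to infinity: this is clear if $\rho\le1$, and otherwise $I(\rho)\le\psi(\rho)-\psi(1)<a$. So w.h.p. it exceeds half its mean, and (18) holds at time 0.

Let $\mathcal C^0$ start with all initial individuals having $u\le\rho$. For $k\ge1$, let $\mathcal C^k$ start with the time-$k$ individuals having $\rho-d^{-1/3}\le u\le\rho$. Each clan retains the children with $u\le\rho$. Together these clans contain every individual with $u\le\rho$. For $k\ge1$, the starting members have marks at least $e^{-d^{5/6}}$. Hence, for all $k\ge0$,
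$$\Psi(\mathcal C^k_k)\le Y_ke^{d\alpha(\rho)+o(d)}.$$

Suppose $Y_j\ge d^3q_j$ for all $j<t$. Lemmas 4.2 and 2.3(b) give $Y_t\ge e^{-o(d)}\Gamma(k,t)Y_k$ for all $k\le t$. By Lemma 4.1, $\Psi(\mathcal C^k_t)\le Y_te^{d\alpha(\rho)+o(d)}$. Summing over $k$ gives (18) at time $t$. Only the first inequality in (18) is carried through this induction, so the error terms do not accumulate. $\square$

**Proof of Theorem 4.1:** Say that a property holds *eventually* if there is $T_0$ such that, for every $T>T_0$, w.h.p. it holds at all $t\in[T_0d,Td]$.

*Step 1: for every $\rho>\rho_*$, eventually $\bar u_t\le\rho$.* Suppose that

$$v_\rho<x<\rho'<\rho,\qquad\psi_\rho(\rho')-\psi_\rho(x)>a. \tag{19}$$

Every weight is at least $S_te^{-ad-o(d)}$. By Lemma 4.3, if $\bar u\le\rho$ on $[t-T_1d,t]$, then $\bar u_t<\rho'$, and hence $\bar u_{t+1}\le\rho$. By induction, $\bar u<\rho'$ on $[t,N]$.

For large $\rho$, condition (19) holds with $x=\rho-4a-2$ and $\rho'=\rho-1$, because $\psi'\ge1/4$ when $u\ge2$. Here $T_1=O(\sqrt\rho)$. By Lemma 2.1, w.h.p. $\bar u_t\le C_0(2+T_1)\le\rho$ for all $t\le(T_1+1)d$. So some finite number is an eventual upper bound for $\bar u_t$.

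Let $\bar\rho$ be the infimum of all eventual upper bounds. If $\bar\rho>\rho_*$, then $\alpha(\bar\rho)>a$. By continuity, (19) then holds for some $x<\rho'<\bar\rho<\rho$. Since $\rho$ is an eventual bound, so is $\rho'$, which is a contradiction.

*Step 2: the weight near the edge.* Fix $\eta\in(0,a)$. By continuity, choose $v_\rho<x<z<\rho_*<\rho$ with $\psi_\rho(z)-\psi_\rho(x)>a-\eta$. By Step 1 and Lemma 4.3, eventually

$$\sum_{i:\,u_{t,i}\ge z}w_{t,i}\le S_te^{-d(a-\eta)}. \tag{20}$$

*Step 3: the interior.* Apply Lemma 4.4 with some $\rho_-\in(z,\rho_*)$. Individuals with $u<\rho_--d^{-1/8}$ contribute $o(q_t)$ to $Y_t$, whereas $Y_t\ge d^3q_t$. Hence $\bar u_t\ge\rho_--d^{-1/8}$. For the same reason, (20) gives $Y_t\le2S_te^{-d(a-\eta)}$ eventually. Since $\alpha(\rho_-)<a$, (18) then gives

$$\sum_{i:\,u_{t,i}\le\rho_-}w_{t,i}\,e^{d\psi_{\rho_-}(u_{t,i})}\le S_te^{\eta d}.$$

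By (13) and (20), all but an exponentially small fraction of the weight lies where $|u-v_{\rho_-}|\le6\rho_*\sqrt\eta$. Moreover, $u\le R_1^2$ for every individual. Taking $\eta$ small and $\rho_-$ close to $\rho_*$ completes the proof. $\square$

## 5. Conclusion

Under (A1)–(A4), correct weighting does not ensure that a typical MCDWIS run represents its target. A subexponential population moves to the squared target within a number of iterations of order $d$. For the standard Gaussian target, a population of size $e^{ad}$ recovers only part of the missing variance, and (3) says exactly how much.

These results concern the limit $d\to\infty$ with $n/d\to\infty$, and runs of length $Td$ for arbitrary fixed $T$. They do not conflict with convergence as $n\to\infty$ at fixed dimension and time, or with the two-parameter experiments of [1]. We have not treated longer runs, exponential populations for non-Gaussian targets, or ratio estimates that are biased because the auxiliary chain has not reached equilibrium.
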